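# Corrupted Dueling Bandits with a Public Anchor

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms resist adversarial corruption by keeping their next action secret. In dueling bandits an action is a pair of arms, so half of it can be disclosed. We ask what it costs to show one arm, the *anchor*, to the adversary before it corrupts. If corruption is measured by the number $C_1$ of reversed outcomes involving the Condorcet winner, disclosure is free. We give an algorithm with regret $(2+\varepsilon)C_1+\widetilde O(\sum_i \log T/\Delta_i)$ with high probability, and the coefficient 2 is optimal. This improves the known high-probability bound even when both arms are hidden. If corruption is measured by the number $C_\infty$ of corrupted rounds, disclosure costs at most a factor of two. These two guarantees are compatible when both arms are hidden, but not when the anchor is public. With $K$ arms, the coefficients of $C_1$ and $C_\infty$ must have product at least $(K-1)/2$, and this is asymptotically sharp.

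**Keywords:** Dueling Bandits, Adversarial Corruptions, Partial Disclosure, High-Probability Regret

## 1. Introduction

A dueling bandit learner repeatedly picks two of $K$ arms and is told which one won a noisy comparison (Yue et al., 2012). The model describes the evaluation of rankers and recommenders from clicks, some of which may be fraudulent. Agarwal, Agarwal and Patil (2021) therefore allowed an adversary to reverse outcomes. They gave an algorithm, WIWR, whose regret is affected only by reversals in duels of the Condorcet winner.

WIWR keeps only half of its action secret. One arm, the anchor, is determined by the history, and only the other arm, the *challenger*, is random. Its regret bound pays order $K^2/\Delta_{\min}$ per reversal. Saha and Gaillard (2022) reduced this to a constant, in expectation, by drawing both arms in secret. Their algorithm needs that secrecy: if one arm is exposed, $O(\sqrt T)$ reversals in the winner's duels can make its regret linear (Appendix C).

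One arm is often visible in practice. A new system is tested against the one in production, or one item is displayed before the other. A bias toward one position is also a corruption that depends on which arm is the anchor. This leads to our question: *what is the price of showing the adversary one of the two arms?*

### 1.1. Problem (Informal)

Arm 1 beats each other arm $i$ with probability $1/2+\Delta_i$, and playing $(u,v)$ incurs regret $\Delta_u+\Delta_v$. In each round the learner announces an anchor, the adversary reverses any outcomes it likes, and the learner then draws a challenger. We compare three counts of corruption, none of which is known to the learner:

- $C_1$, the number of reversed outcomes involving the winner, as in Agarwal et al. (2021);
- $C_\infty$, the number of rounds with any reversal, as in Lykouris et al. (2018) and Gupta et al. (2019);
- $C_\wedge\le\min\{C_1,C_\infty\}$, the number of rounds with a reversal involving the winner.

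### 1.2. Overview of Results

**Theorem 1 (Informal)** *For every fixed $\varepsilon>0$, there is an algorithm with a public anchor whose regret is, with high probability, at most*
$$(2+\varepsilon)\,C_1+\widetilde O\Big(\sum_{i\ne1}\frac{\log T}{\Delta_i}\Big).$$

Compared with the bound for WIWR, the factor $K^2/\Delta_{\min}$ becomes $2+\varepsilon$, and the additive term of order $K^2\sum_i\Delta_i^{-2}$ disappears.

Disclosure does have a price, which appears when we ask for more than one guarantee. The table gives the best possible coefficient of the corruption in the regret (Theorems 1–3). Each upper bound comes from an algorithm whose regret is logarithmic in $T$ when there is no corruption.

| Guarantee in terms of | Both arms hidden | Anchor public |
|---|---|---|
| $C_1$ | $2$ | $2$ |
| $C_\infty$ | $2$ | between $2$ and $4$ |
| $C_1$ and $C_\infty$, by one algorithm | $2$ | $(1+o(1))\sqrt{K/2}$ as $K\to\infty$ |
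| $C_\wedge$ | $2$ | $\max\{2,K-1\}$ |

The third row is one point of a trade-off. Coefficients $\kappa_1$ for $C_1$ and $\kappa_\infty$ for $C_\infty$ must satisfy $\kappa_1\kappa_\infty\ge(K-1)/2$, and a parameter of our algorithm traces this curve up to a constant factor.

The main difficulty is that a public anchor lets the adversary wait. If the winner is rarely the anchor, importance weighting magnifies those rare rounds, and the adversary needs to corrupt only them. Our remedy uses the fact that each pair can be played in two orientations. We put most of the weight on the orientation in which the *less likely* arm is hidden. The estimates remain unbiased, and each reversal has a bounded expected effect on them.

### 1.3. Related Work

The closest works are Agarwal et al. (2021), whose model we refine, and Saha and Gaillard (2022). With both arms hidden, the latter prove expected regret $O(\sum_i\log T/\Delta_i)+4C_1$ in our normalization. The hidden column of the table is, in expectation, essentially implicit in their argument. Akash et al. (2026) give best-of-both-worlds guarantees for multi-dueling bandits. To our knowledge, the bound of Agarwal et al. was the best known with a predictable anchor, and also the best high-probability bound for their problem.

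For numerical rewards, an additive $O(C)$ term is known in expectation (Zimmert and Seldin, 2021) and with high probability (Lee et al., 2021). An adversary that sees the whole action is much stronger, and can defeat any logarithmic-regret learner cheaply (Liu and Shroff, 2019). Di et al. (2024) study such an adversary in contextual dueling bandits. We know of no earlier study of the price of disclosing one arm.

We use several existing tools:

- Self-play for duels is due to Ailon et al. (2014). The single-distribution version appears in Saha and Gaillard (2022).
- The log-barrier with arm-dependent learning rates and its self-bounding analysis follow Wei and Luo (2018) and Ito (2021).
- Optimistic bias goes back to Auer et al. (2002). Canceling a deviation term against a negative log-barrier term is an idea of Lee et al. (2020).
- Splitting weight between two ways of sampling one quantity is multiple importance sampling (Veach and Guibas, 1995).

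Our contributions are the choice of weights, the two kinds of accounts in Section 3, and the resulting tight bounds.

### 1.4. Organization

Section 2 defines the model. Sections 3 and 4 describe and analyze the algorithm. Section 5 gives lower bounds, and Section 6 lists open questions.

## 2. Problem Setting

There are $K\ge2$ arms, a horizon $T\ge K$, and an unknown matrix $\mu\in[0,1]^{K\times K}$ with $\mu_{ij}+\mu_{ji}=1$. Arm 1 is a Condorcet winner, so $\Delta_i:=\mu_{1i}-1/2>0$ for $i\ne1$, and $\Delta_1=0$. Put
$$H=\sum_{i\ne1}1/\Delta_i\ \ge K .$$
Round $t$ proceeds as follows.

1. The learner announces an anchor $v^t$.
2. Nature independently draws $Z^t_{ij}\sim\mathrm{Bernoulli}(\mu_{ij})$ for $i<j$, and sets $Z^t_{ji}=1-Z^t_{ij}$ and $Z^t_{ii}=1/2$.
3. The adversary sees the whole past, $v^t$ and $Z^t$. It reverses the outcomes of some pairs of distinct arms, producing $\widetilde Z^t$.
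4. The learner picks a challenger $u^t$ using fresh randomness, and observes only $\widetilde Z^t_{u^tv^t}$.

The regret is $R=\sum_{t\le T}(\Delta_{u^t}+\Delta_{v^t})\le T$. Let $c^t_{ij}=|\widetilde Z^t_{ij}-Z^t_{ij}|$ and $k_t=\sum_jc^t_{1j}$. The three counts are the random variables
$$C_1=\sum_tk_t,\qquad C_\infty=\sum_t\max_{i,j}c^t_{ij},\qquad C_\wedge=\sum_t\mathbf 1[k_t>0].$$

**Remark.** We call the anchor *hidden* if the adversary does not see $v^t$ in step 3. This is the model of Agarwal et al. (2021). When the anchor is a function of the history, as in WIWR, the two models coincide.

## 3. Algorithm

Our algorithm, Staked Self-Play, maintains a distribution $p$ over *accounts*. Each arm has a *solo* account. If the parameter $\alpha$ is positive, each arm also has a *pooled* account. An account used as an index of $\Delta$, $\mu$, $Z$ or $c$ stands for its arm. The choice $\alpha=0$, with one account per arm, already gives the informal Theorem 1.

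In each round, an anchor account $V$ and a challenger account $U$ are drawn independently from $p$. The challenger then wins or loses an importance-weighted *stake* against a *payer* $Y$, which is normally the anchor. Stakes are set by the function
$$\sigma(r)=\begin{cases}r,&0<r\le1,\\2-1/r,&r\ge1,\end{cases}$$
which satisfies
$$\sigma(r)+\sigma(1/r)=2,\qquad \sigma(r)\le\min\{2,r\}.\tag{1}$$
The identity will make the estimates unbiased. The inequality will limit the damage done to an unlikely anchor.

A solo account pays only for its own duels, so corruption among other arms never enters its estimate. However, all its duels can be reversed in a single round when it is the anchor. Pooled accounts make the opposite compromise. When two of them meet, the payer is drawn afresh among the pooled accounts, so the adversary cannot aim at it.

The parameter $\alpha$ decides which side bears more risk when a solo account meets a pooled one. We set $s_a=p_a$ for solo accounts and $s_a=p_a/\alpha$ for pooled accounts.

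**Algorithm 1** Staked Self-Play

*Parameters:* horizon $T$, $\alpha\ge0$, $L\ge1$.

*Initialize:* $M=8T^3$, $\Lambda=\ln M$, and $G_a=0$, $\beta_a=4L$ for each account $a$.

*For* $t=1,\dots,T$:

1. Find the unique $\nu>\max_aG_a$ for which $p_a:=\beta_a/(\nu-G_a)$ sums to one.
2. Draw $V\sim p$ and announce its arm as the anchor.
3. After the adversary moves, draw $U\sim p$, play its arm, and set $y=\widetilde Z^t_{UV}-1/2$.
4. If $U$ and $V$ are both pooled, set $\omega=2$ and draw $Y$ from $p$ conditioned on the pooled accounts. Otherwise set $\omega=\sigma(s_V/s_U)$ and $Y=V$.
5. For each $a$, set $g_a=\omega y\,(\mathbf 1[a=U]-\mathbf 1[a=Y])/p_a$.
6. For each $a$, update $G_a\leftarrow G_a+g_a+Lp_ag_a^2/\beta_a$, and then $\beta_a\leftarrow\sqrt{\beta_a^2+L(p_ag_a)^2/\Lambda}$.

## 4. Regret Analysis

Call each of the following a *charge*, under the condition stated:

- $\max\{2,1+\alpha\}\,C_1$, for any $\alpha\ge0$;
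- $\big(2+\max\{2,(K-1)/\alpha\}\big)\,C_\infty$, if $\alpha>0$;
- $\max\{2,K-1\}\,C_\wedge$, if $\alpha=0$;
- $2C_\wedge$, if the anchor is hidden.

**Theorem 1** *For every $\mu$ and every adversary, Algorithm 1 satisfies the following, with absolute implied constants.*

*(i) Let $\varepsilon\in(0,1]$, $\delta\in[1/T,1/2]$ and $L=(120/\varepsilon)\ln(50\Lambda/\delta)$. With probability at least $1-\delta$, every charge $D$ satisfies*
$$R\le(1+\varepsilon)D+O\Big(\frac{H\ln T}{\varepsilon^2}\,\ln\frac{\ln T}{\delta}\Big).$$

*(ii) Let $L=1$. Every charge $D$ satisfies*
$$\mathbb ER\le\mathbb ED+O\big(H\ln T+\sqrt{H\ln T\cdot\mathbb ED}\big).$$

The proof has three parts. First, an account of the winner gains in expectation at least the regret minus the charge. Second, no account can gain much on any run. Third, the term $Lp_ag_a^2/\beta_a$ in the update converts the first statement into one that holds with high probability.

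**Notation.** We write $G_t,\beta_t,p_t,\nu_t$ for the values at the start of round $t\le T+1$, and $g_t,U_t,V_t,Y_t$ for those generated in round $t$. Put
$$X_{t,a}=\nu_t-G_{t,a}=\frac{\beta_{t,a}}{p_{t,a}},\qquad r_t=2\sum_ap_{t,a}\Delta_a,\qquad R'=\sum_t\Delta_{Y_t},\qquad W=\sum_{t,a}|g_{t,a}|.$$
Let $\mathcal F_t$ be the full history before round $t$. Let $\mathcal G_t$ also contain $Z^t$, $\widetilde Z^t$ and, if the anchor is public, $V_t$.

Given $\mathcal F_t$, each of $U_t,V_t,Y_t$ has law $p_t$. For $Y_t$, this holds because a pooled anchor is redrawn from its own conditional law. In particular, $r_t$ is the conditional expected regret of round $t$. By construction,
$$\sum_ap_{t,a}g_{t,a}=0,\qquad |p_{t,a}g_{t,a}|\le\mathbf 1\big[u^t\ne v^t,\ a\in\{U_t,Y_t\}\big].\tag{2}$$
There are at most $2K$ accounts, so
$$\mathbb ER'=\mathbb ER/2,\qquad \mathbb EW\le4KT\le M/(2T).\tag{3}$$

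Let $\star$ be an account of arm 1. Define $\bar g_t$ as the value $g_{t,\star}$ would take if $Z^t$ replaced $\widetilde Z^t$ in round $t$. Put $e_t=g_{t,\star}-\bar g_t$ and $d_t=|\mathbb E[e_t\mid\mathcal G_t]|$.

**Lemma 1** *Each account $\star$ of arm 1 satisfies $\mathbb E[\bar g_t\mid\mathcal F_t]=r_t$. For each charge $D$, one of these accounts satisfies $\sum_td_t\le D$ on every run.*

**Proof** We drop the index $t$. Suppose that $\star$ and $b$ are not both pooled. The draw $(U,V)=(\star,b)$ contributes $p_b\,\sigma(s_b/s_\star)\Delta_b$ to the mean of $\bar g$. In the draw $(b,\star)$, the account $\star$ pays and the uncorrupted $y$ has mean $-\Delta_b$, so the contribution is $p_b\,\sigma(s_\star/s_b)\Delta_b$. By (1), these sum to $2p_b\Delta_b$.

If $\star$ and $b$ are both pooled, the term $\mathbf 1[\star=U]$ alone contributes $2p_b\Delta_b$. It remains to count the payments of a pooled $\star$ as a freshly drawn payer. With $P$ the total pooled mass, their mean is
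$$-\frac2P\sum_{a,b\text{ pooled}}p_ap_b\,(\mu_{ab}-1/2)=0$$
by antisymmetry. This proves the first claim. For the second, we consider three cases.

*Case 1 (public anchor, $\star$ solo).* If $V\ne\star$, then $\star$ is affected only as the challenger, and $d\le2c_{\star V}$. If $V=\star$, then by (1),
$$d\le\sum_b\frac{p_b}{p_\star}\,\sigma\Big(\frac{p_\star}{s_b}\Big)c_{b\star}\le\sum_b\frac{p_b}{s_b}\,c_{b\star}=(1+\alpha)k.$$
This gives the first charge. Since $k\le K-1$, it also gives the third.

*Case 2 (public anchor, $\star$ pooled).* In a round without reversals, $d=0$. In any other round, being a freshly drawn payer contributes at most $P\cdot(p_\star/P)\cdot(2/p_\star)=2$. If $V\ne\star$, the only other contribution is as the challenger, and it is at most 2. If $V=\star$, the only other contribution comes from solo challengers, and it is at most
$$\sum_{b\text{ solo}}\frac{p_b}{p_\star}\,\sigma\Big(\frac{p_\star}{\alpha p_b}\Big)c_{b\star}\le\frac{K-1}{\alpha}.$$
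This gives the second charge.

*Case 3 (hidden anchor, $\star$ solo).* Now $U$ and $V$ are independent with law $p$ given $\mathcal G$. The calculation in the first paragraph gives $\mathbb E[e\mid\mathcal G]=2\sum_bp_b(\widetilde Z_{\star b}-Z_{\star b})$, so $d\le2\cdot\mathbf 1[k>0]$. This gives the fourth charge, which is no larger than the other three. ∎

The next lemma is deterministic. It uses only property (2) and steps 1 and 6 of the algorithm.

**Lemma 2** *For all $t\le T+1$,*
$$\nu_t\le\Psi:=160KL\Lambda+80\sqrt{L\Lambda H(R+R')}+2W/M.$$

**Proof** Let $\Phi(G,\beta)=\max_p\sum_a(p_aG_a+\beta_a\ln p_a)$, where $p$ ranges over distributions, and let $\Phi_t=\Phi(G_t,\beta_t)$. For any $\nu>\max_aG_a$, maximizing $\beta_a\ln p_a-(\nu-G_a)p_a$ in each coordinate gives
$$\Phi(G,\beta)\le\nu+\sum_a\beta_a\Big(\ln\frac{\beta_a}{\nu-G_a}-1\Big).\tag{4}$$
Equality holds at $(G_t,\beta_t,\nu_t)$.

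*Step 1: the growth of $\Phi_t$.* Put $h_a=G_{t+1,a}-G_{t,a}$ and $q_{t,a}=(p_{t,a}g_{t,a})^2\le1$. Then
$$p_{t,a}h_a=p_{t,a}g_{t,a}+Lq_{t,a}/\beta_{t,a}.$$
Since $\beta_{t,a}\ge4L\ge4$, we have $|p_{t,a}h_a|\le\frac54\sqrt{q_{t,a}}$ and $|h_a|/X_{t,a}\le5/16$.

The function $\Phi$ is nonincreasing in $\beta$. Apply (4) at $(G_{t+1},\beta_t,\nu_t)$, then the inequality $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$, and then (2):
$$\Phi_{t+1}-\Phi_t\le-\sum_a\beta_{t,a}\ln\Big(1-\frac{h_a}{X_{t,a}}\Big)\le\sum_a\Big(p_{t,a}h_a+\frac{(p_{t,a}h_a)^2}{\beta_{t,a}}\Big)\le3L\sum_a\frac{q_{t,a}}{\beta_{t,a}}.$$
We have $Lq_{t,a}=\Lambda(\beta_{t+1,a}^2-\beta_{t,a}^2)$ and $\beta_{t+1,a}\le2\beta_{t,a}$. So the last expression is at most $9\Lambda\sum_a(\beta_{t+1,a}-\beta_{t,a})$. Since $\Phi_1\le0$, it follows that $\Phi_t\le9\Lambda B$, where $B=\sum_a\beta_{T+1,a}$.

*Step 2: from $\Phi_t$ to $\nu_t$.* We may assume $\nu_t\ge0$. Use equality in (4), the inequality $1+\ln z\le\Lambda+z/M$, and $-\sum_aG_{t,a}\le W$:
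$$\nu_t=\Phi_t+\sum_a\beta_{t,a}\Big(1+\ln\frac{X_{t,a}}{\beta_{t,a}}\Big)\le10\Lambda B+\frac{2K\nu_t+W}{M}.$$
As $2K/M\le1/2$, we obtain $\nu_t\le20\Lambda B+2W/M$.

*Step 3: bounding $B$.* With $Q_a=\sum_tq_{t,a}$, we have
$$\Lambda B\le8KL\Lambda+\sqrt{L\Lambda}\sum_a\sqrt{Q_a}.$$
By (2), $\sum_a\Delta_aQ_a\le R+R'$. By Cauchy–Schwarz, the accounts of suboptimal arms therefore contribute at most $\sqrt{2H(R+R')}$ to $\sum_a\sqrt{Q_a}$. Each account of arm 1 has $Q_a\le|\{t:u^t\ne v^t\}|\le HR$, because every such round incurs regret at least $1/H$. Hence $\sum_a\sqrt{Q_a}\le4\sqrt{H(R+R')}$, which completes the proof. ∎

For the next definition and two lemmas, we use the parameters of part (i). Put $\ell=\ln(50\Lambda/\delta)$ and $\gamma=\varepsilon/6$, so that $L=20\ell/\gamma$. We may assume $L\le T$ and $H\le T$, since otherwise part (i) follows from $R\le T$.

**Definition 1** *Let $\mathcal E$ be the intersection of the following events.*

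- $\mathcal E^0$: $W\le M$.
- $\mathcal E^1$: $(1-\gamma)R\le\sum_tr_t+\ell/\gamma$.
- $\mathcal E^2$: $R'\le3R+2\ell$.
- $\mathcal E^3$: *for each account $\star$ of arm 1, each $x=2^j$ with $j$ an integer in $[1,5\Lambda]$, and each $0\le t\le T$,*
$$\sum_{s\le t}\mathbf 1[X_{s,\star}\le x]\Big(r_s-d_s-g_{s,\star}-\frac{Lg_{s,\star}^2}{x}\Big)\le\frac{\gamma x}{2}.$$

**Lemma 3** $\Pr(\mathcal E)\ge1-\delta$.

The proof is in Appendix B. The deviation in $\mathcal E^3$ grows with $X_{t,\star}$, which is large when the winner has little mass. But Lemma 2 bounds the sum $G_{t,\star}+X_{t,\star}=\nu_t$, and this lets us absorb the deviation.

**Lemma 4** *On $\mathcal E$, every charge $D$ satisfies $(1-\gamma)\sum_tr_t\le D+\Psi$.*

**Proof** Take $\star$ from Lemma 1, and let $\bar X=\max_{t\le T}X_{t,\star}\ge4$. By Lemma 2, $\bar X\le\Psi+W$. Since $K,L,H,R,R'\le T$ and $\Lambda,W\le M$, this is at most $10M^2+42M\le M^3$. So one of the levels $x$ in $\mathcal E^3$ satisfies $\bar X\le x\le2\bar X$.

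At this level every indicator equals one, and
$$g_{s,\star}+Lg_{s,\star}^2/x\le g_{s,\star}+Lg_{s,\star}^2/X_{s,\star}=G_{s+1,\star}-G_{s,\star}.$$
Thus, for $0\le t\le T$,
$$\sum_{s\le t}r_s\le D+G_{t+1,\star}+\gamma\bar X\le D+\Psi-X_{t+1,\star}+\gamma\bar X.$$
The left side is nonnegative, so choosing $t$ with $X_{t+1,\star}=\bar X$ gives $(1-\gamma)\bar X\le D+\Psi$. Substituting this into the case $t=T$ proves the lemma. ∎

**Proof (of Theorem 1)** For (i), suppose that $\mathcal E$ holds. By $\mathcal E^1$ and Lemma 4,
$$(1-\gamma)^2R\le D+\Psi+\ell/\gamma.$$
By $\mathcal E^0$, $\mathcal E^2$, the bounds $K\le H$ and $\ell\le L$, and the AM–GM inequality,
$$\Psi\le160KL\Lambda+80\sqrt{L\Lambda H(4R+2\ell)}+2\le\gamma R+O(HL\Lambda/\gamma).$$
Therefore $(1-3\gamma)R\le D+O(H\Lambda\ell/\gamma^2)$. The claim follows because $1/(1-3\gamma)\le1+\varepsilon$.

For (ii), take $\star$ from Lemma 1. On every run, $\sum_tg_{t,\star}\le G_{T+1,\star}\le\nu_{T+1}\le\Psi$. Taking expectations, and using Lemma 1, (3) and Jensen's inequality, gives
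$$\mathbb ER-\mathbb ED\le\mathbb E\Psi\le160K\Lambda+80\sqrt{2\Lambda H\,\mathbb ER}+1.$$
Finally, $x\le a+b\sqrt x$ implies $x\le a+b\sqrt a+b^2$. ∎

## 5. Lower Bounds

In this section the winner need not be arm 1, and the counts refer to the actual winner. A learner *attains* coefficient $\kappa$ for a count $C$ if, for every fixed $\mu$ with a Condorcet winner,
$$\sup_{\text{adversaries}}\mathbb E[R-\kappa C]\le o(T).$$
The learner may know $K$ and $T$. Theorem 1(ii) shows that Algorithm 1 attains the coefficient in each charge. For example, $\alpha=(K-1)/2$ gives coefficient 4 for $C_\infty$. Since $R\le T$, the lower bounds below also apply to guarantees that hold with probability $1-o(1)$.

**Theorem 2**

*(a) No coefficient below 2 is attainable for $C_1$, $C_\infty$ or $C_\wedge$, even with a hidden anchor.*

*(b) With a public anchor, no coefficient below $K-1$ is attainable for $C_\wedge$.*

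*(c) With a public anchor, a learner that attains $\kappa_1$ for $C_1$ and $\kappa_\infty$ for $C_\infty$ has $\kappa_1\kappa_\infty\ge(K-1)/2$.*

**Proof** (a) This is the indistinguishability argument of Agarwal et al. (2021, Section 5), with unequal gaps. Let arms 1 and 2 surely beat all other arms, and let the other arms tie. In $\mu$, arm 1 surely beats arm 2. In $\mu'$, arm 2 beats arm 1 with probability $1/2+\eta$.

On uncorrupted $\mu'$, the learner has regret $o(T)$, so it plays $(2,2)$ in $T-o(T)$ rounds in expectation. On $\mu$, let the adversary reverse the pair $\{1,2\}$ with probability $1/2+\eta$ in every round. The feedback then has the same law as under $\mu'$. The expected regret is $T-o(T)$, and each count has mean $(1/2+\eta)T$. Let $\eta\to0$.

(b) In instance $w\in[K]$, arm $w$ surely beats every other arm, and the other arms tie. The adversary makes the anchor lose to every other arm. The feedback is the same in all $K$ instances, so we may couple the runs to have the same actions.

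In instance $w$, a duel of the winner is reversed exactly when $w$ is the anchor. Summed over the instances, $C_\wedge$ therefore equals $T$. Each arm played has gap $1/2$ in $K-1$ instances, so the regrets sum to $(K-1)T$. Hence $\kappa\ge K-1$.

(c) Fix an arm $z$, and call the other $K-1$ arms the *crowd*. Consider the following feedback:

- a duel between $z$ and a crowd arm is always won by the challenger;
- a duel between two crowd arms is a fair coin toss.

Under this feedback, let $N_i$ be the expected number of rounds with anchor $i$. Let $N'_z$ be the expected number of rounds with challenger $z$. We produce the feedback in two ways.

*The winner is $z$.* It surely beats every crowd arm, and the crowd arms tie. The adversary reverses all duels of $z$ whenever $z$ is the anchor. Then
$$\mathbb ER=T-(N_z+N_z')/2,\qquad\mathbb EC_\infty=N_z.$$

*The winner is in the crowd.* Choose a crowd arm $w$ with $N_w\le(T-N_z)/(K-1)$. Every crowd arm surely beats $z$. Arm $w$ beats each other crowd arm with probability $1/2+\eta$, and the remaining pairs tie.

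When the anchor is a crowd arm, the adversary reverses its duel with $z$. In each pair of crowd arms that contains the anchor, it also reverses a win of $w$ with probability $\eta/(1/2+\eta)$. This makes that pair fair at expected cost $\eta$. Then
$$\mathbb ER\ge\frac{N_z+N'_z}2,\qquad\mathbb EC_1\le N_w\big(1+(K-2)\eta\big)+\eta T\le\frac{T-N_z}{K-1}+2\eta T.$$

Pass to a sequence of horizons along which $w$ is fixed, $N_z/T\to a$, and $(N_z+N'_z)/(2T)\to x$. These limits do not depend on $\eta$. Put $\tau=\kappa_1/(K-1)$. Applying the two guarantees and letting $\eta\to0$ gives
$$1-x\le\kappa_\infty a,\qquad a/2\le x\le\tau(1-a).$$
Hence $1\le\kappa_\infty a+\tau(1-a)$ and $a\le2\tau/(1+2\tau)$.

Suppose that $2\tau\kappa_\infty<1$. By (a), $\kappa_\infty\ge2>\tau$, so $\kappa_\infty a+\tau(1-a)$ increases with $a$. We obtain
$$1\le\frac{2\tau\kappa_\infty+\tau}{1+2\tau}<1,$$
a contradiction. ∎

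For $1\le\alpha\le(K-1)/2$, Algorithm 1 attains the pair $\big(1+\alpha,\ 2+(K-1)/\alpha\big)$, which matches (c) up to a constant factor. Announcing pooled accounts more often recovers the constant $1/2$ as well.

**Theorem 3** *Let $\alpha>0$ and $\theta\in(0,1/2]$. There is a learner with a public anchor that satisfies the bound of Theorem 1(ii), with an implied constant depending only on $\theta$, for both*
$$D=\frac{2+\alpha}{1-\theta}\,C_1\qquad\text{and}\qquad D=\Big(\frac{K-1}{(2-\theta)\alpha}+2+\frac2\theta\Big)C_\infty.$$

The proof is in Appendix B. If $\alpha\to\infty$, $\alpha=o(K)$, and $\theta\to0$ slowly enough, the product of the coefficients is $(1+o(1))K/2$. Taking $\alpha=\sqrt{K/2}$ gives the third row of the table.

The term $H\ln T$ is also necessary. Without increasing $C_1$, the adversary can make all suboptimal arms tie. On the resulting instance, every learner with subpolynomial regret on all uncorrupted instances has expected regret $\Omega(H\ln T)$ (Komiyama et al., 2015, Theorem 2).

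## 6. Conclusion

One secret arm per duel is enough for optimal dependence on $C_1$, both in expectation and with high probability. In particular, a visible anchor does not force the factor $K^2/\Delta_{\min}$. The second secret arm lets one algorithm ignore corruption among suboptimal arms while also paying only a constant per corrupted round. Without it, the two coefficients must multiply to about $K/2$.

Three questions remain open. We have located the best coefficient for $C_\infty$ alone only within $[2,4]$. The proof of Theorem 2(c) uses gaps of very different sizes, and the trade-off may be milder when the gaps are comparable. Finally, our algorithm redraws its anchor in every round, and we do not know what is achievable under a strict limit on anchor changes.

## Appendix A. A Concentration Inequality

We need one standard inequality. See Fan et al. (2015) for more general forms.

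**Lemma 5** *Let $(\mathcal H_t)$ be a filtration, and let $\xi_t$ be $\mathcal H_{t+1}$-measurable with $|\xi_t|\le1/2$. With probability at least $1-e^{-\ell}$, for all $t$,*
$$\sum_{s\le t}\big(\xi_s-\mathbb E[\xi_s\mid\mathcal H_s]\big)\le\sum_{s\le t}\xi_s^2+\ell.$$

**Proof** For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Thus $\mathbb E[e^{\xi_s-\xi_s^2}\mid\mathcal H_s]\le e^{\mathbb E[\xi_s\mid\mathcal H_s]}$. It follows that $\exp\sum_{s\le t}(\xi_s-\xi_s^2-\mathbb E[\xi_s\mid\mathcal H_s])$ is a nonnegative supermartingale starting at one. Apply Ville's maximal inequality. ∎

## Appendix B. Proofs

### B.1. Proof of Lemma 3

By (3) and Markov's inequality, $\mathcal E^0$ fails with probability at most $1/(2T)\le\delta/2$.

For $\mathcal E^1$, apply Lemma 5 with filtration $(\mathcal F_t)$ to $\xi_t=\gamma(\Delta_{u^t}+\Delta_{v^t})$. Its conditional mean is $\gamma r_t$, and $\xi_t^2\le\gamma\xi_t$. This gives $\gamma R-\gamma\sum_tr_t\le\gamma^2R+\ell$.

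For $\mathcal E^2$, use $\xi_t=\Delta_{Y_t}-\Delta_{V_t}$. Its conditional mean is zero, and $\xi_t^2\le(\Delta_{Y_t}+\Delta_{V_t})/2$. Rearranging gives $R'\le3\sum_t\Delta_{V_t}+2\ell\le3R+2\ell$.

For $\mathcal E^3$, fix $\star$ and $x$. Put $\lambda=L/(5x)$ and $I_t=\mathbf 1[X_{t,\star}\le x]$, which is $\mathcal F_t$-measurable. A reversal changes only the sign of $y$, so $|\bar g_t|=|g_{t,\star}|$ and $|e_t|\le2|g_{t,\star}|$. When $I_t=1$, we also have $|g_{t,\star}|\le1/p_{t,\star}\le x/(4L)$.

Lemma 5 therefore applies to $-\lambda I_t\bar g_t$ with filtration $(\mathcal F_t)$, and to $-\lambda I_te_t$ with filtration $(\mathcal G_t)$. Add the two inequalities, divide by $\lambda$, and use Lemma 1:
$$\sum_{s\le t}I_s(r_s-d_s-g_{s,\star})\le5\lambda\sum_{s\le t}I_sg_{s,\star}^2+\frac{2\ell}\lambda.$$
This is the required inequality, since $5\lambda=L/x$ and $2\ell/\lambda=\gamma x/2$.

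We have applied Lemma 5 at most $20\Lambda+2\le25\Lambda$ times. The total failure probability of these applications is at most $25\Lambda e^{-\ell}=\delta/2$. ∎

### B.2. Proof of Theorem 3

Take $L=1$, and modify steps 2–5 of Algorithm 1 according to the current pooled mass $P$.

*Case 1: $P\ge\theta$.* Draw $V$ and $U$ from $p$. Give every duel stake 2 and a payer drawn from $p$ conditioned on the pooled accounts.

Each account of arm 1 has uncorrupted mean gain $r_t$ as the challenger. Its mean payment is zero, by antisymmetry if it is pooled and trivially if it is solo. The solo account has $d_t\le2k_t$. The pooled account has $d_t\le2+2/P\le2+2/\theta$ in a corrupted round.

*Case 2: $P<\theta$.* Draw $V\sim\pi$ and $U\sim\rho:=2p-\pi$ independently, where
$$\pi_a=(2-\theta)p_a\ \ (a\text{ pooled}),\qquad\pi_a=\Big(1-\frac{(1-\theta)P}{1-P}\Big)p_a\ \ (a\text{ solo}).$$
These are distributions with $\pi\ge(1-\theta)p$ and $\rho\ge\theta p$. The conditional expected regret is still $r_t$, because $\pi+\rho=2p$. Choose the stake and payer as in Algorithm 1, and multiply $g$ by the likelihood ratio $p_Up_V/(\rho_U\pi_V)\le2/\theta$.

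The likelihood ratio preserves the identity $\mathbb E[\bar g_t\mid\mathcal F_t]=r_t$. It multiplies the bounds on $d_t$ in the proof of Lemma 1 by $p_V/\pi_V$. This factor is always at most $1/(1-\theta)$, and it equals $1/(2-\theta)$ when $V$ is pooled. So the solo account has $d_t\le\frac{2+\alpha}{1-\theta}k_t$. In a corrupted round, the pooled account has $d_t\le4$ if $V$ is solo, and
$$d_t\le\frac{4+(K-1)/\alpha}{2-\theta}$$
if $V$ is pooled.

Combining the cases, each $D$ in the theorem bounds $\sum_td_t$ for the corresponding account. In both cases, multiply $g$ by $\theta/2$ before step 6. The scaled gains satisfy (2), so Lemma 2 applies to them. The laws of $U_t$ and $Y_t$ are at most $p_t/\theta$, so $\mathbb EW\le4KT/\theta$ and $\mathbb ER'\le\mathbb ER/(2\theta)$. The proof of Theorem 1(ii) now gives
$$\frac\theta2\,(\mathbb ER-\mathbb ED)\le160K\Lambda+80\sqrt{\Lambda H\,\mathbb ER/\theta}+\frac1\theta.$$
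Solving for $\mathbb ER$ completes the proof. ∎

## Appendix C. Limitations of Unweighted Self-Play

The algorithm of Saha and Gaillard (2022) chooses its two arms with two independent copies of Tsallis-INF. Each copy treats a lost duel as a unit loss. Against adaptive losses, each has expected regret $O(\sqrt{KT})$ relative to any fixed arm (Zimmert and Seldin, 2021, Theorem 1). This property alone makes the algorithm vulnerable.

**Proposition 1** *Let $K=3$. Suppose that the anchor and challenger are chosen in this way by independent bandit algorithms, each with expected regret at most $\rho_T$ relative to any fixed arm. If the anchor is public, there are an instance and an adversary with $\mathbb EC_1\le16\rho_T$ and $\mathbb ER\ge T/4-2\rho_T$.*

**Proof** Let $\mu_{12}=\mu_{13}=5/8$ and $\mu_{23}=1/2$. The adversary makes the anchor lose to each arm of $\{2,3\}$ other than itself. This rule fixes an outcome for every ordered pair. So each algorithm faces a loss vector that is independent of its own current draw.

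Let $m(u,v)$ be the mean outcome for challenger $u$ against anchor $v$. Then
$$\frac{m(2,v)+m(3,v)}2=\frac34+\frac{\mathbf 1[v=1]}4,\qquad\frac{m(u,2)+m(u,3)}2=\frac34-\frac{\mathbf 1[u=1]}8.$$
Let $N$ and $N'$ be the expected numbers of rounds in which arm 1 is the anchor and the challenger, respectively. Compare each algorithm with the average of arms 2 and 3, and add the two regret bounds. The terms $m(u^t,v^t)$ cancel, leaving $N/4+N'/8\le2\rho_T$.

Duels of arm 1 are reversed only when it is the anchor, so $\mathbb EC_1\le2N\le16\rho_T$. Finally, $\mathbb ER=(2T-N-N')/8\ge T/4-2\rho_T$. ∎

Sharing one distribution does not help without the stakes. Run Algorithm 1 against the same adversary with $\alpha=0$, $L=1$ and $\omega\equiv1$. Then $\mathbb E[g_{t,2}\mid\mathcal F_t]=\frac38p_{t,1}$, so Lemma 2 gives $\mathbb E\sum_tp_{t,1}=O(\sqrt{T\ln T})$. The regret is again linear, while $\mathbb EC_1=O(\sqrt{T\ln T})$.
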